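\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]

\title{\bf When Do Incomplete Rows Help? A Short Proof of the Comparison Between Available-Case and Complete-Case Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Chen and Li determined when available-case analysis (AC) estimates a regression coefficient more precisely than complete-case analysis (CC), for elliptical data under two block missing patterns. We give a short, self-contained proof of their result. To first order, both methods average one product of two residuals. They differ only in the rows over which its terms are averaged. The comparison therefore follows from the covariance of two nested sample means, with two lines of algebra for each pattern. The same proof covers independent errors with non-elliptical predictors, and it shows that the known sufficient conditions for CC to win when the other predictors are missing all say that a squared multiple correlation exceeds $1/2$. We also derive the variance under an arbitrary missing pattern and check the formulas against published values.
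\end{abstract}

\noindent{\it Keywords:} listwise deletion; multiple correlation; pairwise deletion; two-phase sampling.

\section{INTRODUCTION}

When some predictor values in a regression are missing, the normal equations can be formed in two simple ways. Complete-case analysis (CC) keeps only the fully observed rows. Available-case analysis (AC) estimates each covariance from every row in which its two variables appear. Both are consistent when values are missing completely at random (MCAR), so the choice between them is one of variance. See \citet{little1992} for a review that also covers imputation and likelihood methods.

The early evidence was mixed. \citet{glasser1964} and \citet{kim1977} reported settings favorable to AC, while \citet{haitovsky1968} preferred CC. \citet{vanpraag1985} obtained the limiting covariance of AC without assuming normality, and \citet{romero2026} recently extended this kind of limit theorem to functions of $U$-statistics. Such formulas do not by themselves show which variance is smaller. \citet{xu2020}, hereafter XCL, answered that question for a single coefficient $\beta_1$ and elliptical data. If only $X_1$ is absent from the partly observed rows, CC is never worse. If only $X_1$ is present in them, AC wins exactly when the remaining coefficients lie in an ellipsoid, which is empty under strong correlation. This comparison (their Propositions 3.1--3.5), with the variance formulas behind it, is their main result.

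The only earlier proof we know is the original one. It differentiates the estimator with respect to $(p^2+3p)/2$ covariances and expands the variance into a fourteen-line formula, which is then specialized to each pattern. The signs are found from the principal minors of a Hessian in one pattern, and from a matrix square root and the Cauchy--Schwarz inequality in the other. Our proof needs none of these steps. We keep the estimation error in the factored form
\[
(\text{residual of $X_1$ on the other predictors})\times(\text{residual of $Y$ on all predictors}),
\]
and each variance difference then appears as a combination of variances whose signs can be read off.

The tools are classical. Partialling out the other predictors is due to \citet{frisch1933}, and the linearization is the one underlying \citet{vanpraag1985}. The calculation with nested means is that of the difference estimator in two-phase sampling \citep[Chapter 12]{cochran1977}. Viewing incomplete rows as a mean-zero correction to CC is also familiar \citep{robins1994,chen2000,zhao2025}. Our contribution is to identify the correction that AC makes and to deduce the comparison from it. Beyond elementary probability, we use only the Lindeberg central limit theorem and the fourth-moment formula for elliptical laws.

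Section~\ref{sec:back} states the assumptions and linearizes the estimators. Section~\ref{sec:comp} proves the variance formulas and the comparison. Section~\ref{sec:num} gives a numerical check, and Section~\ref{sec:disc} interprets the result. Two appendices match our statements to those of XCL.

\section{BACKGROUND}\label{sec:back}

\subsection{The Model and Two Residuals}

Let $Z=(X_1,\dots,X_p,Y)^T$, $p\ge2$, have finite fourth moments and nonsingular covariance matrix $\Sigma=[\sigma_{jk}]$, with blocks $\Sigma_x=\cov(X)$ and $\Sigma_{xy}=\cov(X,Y)$. Write $\sigma_j^2=\sigma_{jj}$ and $\Sigma_x^{-1}=[r_{jk}]$. Both estimators are translation invariant, so we take $\E Z=0$. Put
\[
\beta=\Sigma_x^{-1}\Sigma_{xy},\qquad \varepsilon=Y-X^T\beta,\qquad \sigma^2=\var\varepsilon .
\]
Then $\E(X\varepsilon)=0$. Let $P$ be the best linear predictor of $X_1$ from $X_2,\dots,X_p$, and put
\[
U=X_1-P=a^TX,\qquad \rho^2=\var P/\sigma_1^2,\qquad v=\var U=\sigma_1^2(1-\rho^2).
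\]
Since $\Sigma_xa=\cov(X,U)=(v,0,\dots,0)^T$, we have $r_{1j}=a_j/v$. In particular $r_{11}=1/v$.

We assume throughout that, for some $\tau>0$ and all $j,k,l\le p$,
\begin{equation}
\E(X_jX_k\varepsilon^2)=\tau^2\sigma_{jk},\qquad \E(X_jX_kX_l\,\varepsilon)=0. \tag{M}\label{M}
\end{equation}
For a linear form $L$ and a quadratic form $H$ in $X$, this gives
\begin{equation}\label{pyth}
\var(L\varepsilon+H)=\tau^2\var L+\var H .
\end{equation}

Condition \eqref{M} holds with $\tau^2=\sigma^2$ if $\varepsilon$ is independent of $X$. It also holds in the elliptical setting of XCL. There, for a kurtosis parameter $\kappa$, any linear forms $L_1,\dots,L_4$ in $Z$ with covariances $\ell_{ij}$ satisfy \citep{bentler1983}
\begin{equation}\label{ell}
\E(L_1L_2L_3L_4)=(1+\kappa)(\ell_{12}\ell_{34}+\ell_{13}\ell_{24}+\ell_{14}\ell_{23}).
\end{equation}
As $\varepsilon$ is uncorrelated with $X$, this gives \eqref{M} with $\tau^2=(1+\kappa)\sigma^2$. It also gives
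\begin{equation}\label{prod}
\var(L_1L_2)=(1+\kappa)\var L_1\var L_2+(1+2\kappa)\cov(L_1,L_2)^2 .
\end{equation}

\subsection{Asymptotic Form of the Two Estimators}\label{sec:lin}

The rows $Z^{(1)},\dots,Z^{(n)}$ are independent copies of $Z$. As in XCL, only predictors can be missing, and the missing pattern is independent of the data, so we condition on it. Let $I_j$ be the set of rows with $Z_j$ observed, let $I_{jk}=I_j\cap I_k$, and let $I$ be the set of complete rows. We assume that the proportions of rows observing any given one, two, three or four variables have limits $q_j,q_{jk},q_{jkg},q_{jkgh}$, and that $|I|/n\to\tilde q>0$.

Both estimators have the form $\hat\beta=S_x^{-1}S_{xy}$. For AC, the entry $s_{jk}$ is the sample covariance of $Z_j$ and $Z_k$ on $I_{jk}$, with divisor $|I_{jk}|$. For CC, every $I_{jk}$ is replaced by $I$.

For a square-integrable $G=G(Z)$ and a set $J$ of rows, write
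\[
\av{G}{J}=\frac1{|J|}\sum_{i\in J}\{G(Z^{(i)})-\E G\}.
\]
Independence of the rows gives
\begin{equation}\label{overlap}
\cov\big(\av{G}{J},\av{G'}{J'}\big)=\frac{|J\cap J'|}{|J|\,|J'|}\cov(G,G').
\end{equation}
In particular, such an average is $O_p(n^{-1/2})$ whenever $J\supseteq I$. For AC, therefore,
\[
s_{jk}-\sigma_{jk}=\av{Z_jZ_k}{I_{jk}}-\av{Z_j}{I_{jk}}\av{Z_k}{I_{jk}}=\av{Z_jZ_k}{I_{jk}}+O_p(n^{-1}),
\]
and likewise for CC. So $S_x$ is invertible with probability tending to one, and in the identity
\[
\hat\beta-\beta=S_x^{-1}\{(S_{xy}-\Sigma_{xy})-(S_x-\Sigma_x)\beta\}
\]
we may replace $S_x^{-1}$ by $\Sigma_x^{-1}$ with error $O_p(n^{-1})$. The first row of $\Sigma_x^{-1}$ is $a^T/v$, which proves the following.

\begin{prop}\label{prop:lin}
Up to terms of order $O_p(n^{-1})$,
\begin{align}
v(\hat\beta_{1,AC}-\beta_1)&=\sum_{j=1}^p a_j\Big\{\av{X_jY}{I_j}-\sum_{g=1}^p\beta_g\av{X_jX_g}{I_{jg}}\Big\},\label{linac}\\
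v(\hat\beta_{1,CC}-\beta_1)&=\av{U\varepsilon}{I}.\label{lincc}
\end{align}
\end{prop}

Thus CC averages $U\varepsilon=(a^TX)(Y-X^T\beta)$ over the complete rows. AC multiplies out the same product and averages each monomial over the rows where it is observed.

After multiplication by $\sqrt n$, each right side is a sum of independent centered terms, the $i$th bounded by a constant times $n^{-1/2}(1+\|Z^{(i)}\|^2)$. Lindeberg's condition holds because fourth moments are finite, and the variance converges by \eqref{overlap}. Hence $\sqrt n(\hat\beta_1-\beta_1)$ has a centered normal limit for each method, with variance $V_{AC}$ or $V_{CC}$ computable from \eqref{overlap}.

\section{COMPARISON OF THE TWO METHODS}\label{sec:comp}

Put $f=V_{CC}-V_{AC}$, so that AC is better exactly when $f>0$. Subsection~\ref{sec:gen} treats an arbitrary pattern. The main comparison, in Subsection~\ref{sec:special}, does not depend on it.

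\subsection{Variance of One Coefficient under Any Pattern}\label{sec:gen}

Substituting $Y=\varepsilon+\sum_g\beta_gX_g$ turns the right side of \eqref{linac} into
\begin{equation}\label{split}
\sum_j a_j\av{X_j\varepsilon}{I_j}+\sum_{j,g}a_j\beta_g\big\{\av{X_jX_g}{I_j}-\av{X_jX_g}{I_{jg}}\big\}.
\end{equation}
The two sums are uncorrelated by \eqref{M} and \eqref{overlap}. Applying \eqref{overlap} to each of them, and to \eqref{lincc}, gives the variances.

\begin{prop}\label{prop:gen}
For every missing pattern,
\begin{equation}\label{general}
V_{CC}=\frac{\tau^2r_{11}}{\tilde q},\qquad
V_{AC}=\tau^2\sum_{j,k}r_{1j}r_{1k}\sigma_{jk}\frac{q_{jk}}{q_jq_k}+\sum_{g,h}K_{gh}\beta_g\beta_h,
\end{equation}
where all indices run from $1$ to $p$ and
\[
K_{gh}=\sum_{j,k}r_{1j}r_{1k}\Big(\frac{q_{jk}}{q_jq_k}-\frac{q_{jkh}}{q_jq_{kh}}-\frac{q_{jkg}}{q_{jg}q_k}+\frac{q_{jkgh}}{q_{jg}q_{kh}}\Big)\cov(X_jX_g,X_kX_h).
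\]
\end{prop}

For elliptical $Z$, \eqref{ell} evaluates the last covariance as $(1+\kappa)(\sigma_{jk}\sigma_{gh}+\sigma_{jh}\sigma_{gk})+\kappa\sigma_{jg}\sigma_{kh}$. This yields XCL's formulas (1) and (2), with coefficients $c_g=K_{gg}/(1+\kappa)$ and $d_{gh}=2K_{gh}/(1+\kappa)$. Appendix~B notes a misprint in their $d_{gh}$.

\medskip\noindent\textbf{Remark:} XCL also state that no pattern makes one method uniformly better for the whole vector $\beta$. If each row has all or none of its predictors, the estimators coincide. Otherwise, label the predictors so that $q_{12}<q_1$ (if no such pair exists, the partly observed rows are asymptotically negligible). Take $(X,\varepsilon)$ standard normal and $\beta=(0,t,0,\dots,0)^T$. Then \eqref{general} gives
\[
f=(1/\tilde q-1/q_1)-t^2(1/q_{12}-1/q_1),
\]
which is positive at $t=0$ and negative for large $t$.

\subsection{Comparison under Two Nested Patterns}\label{sec:special}

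Divide the predictors into the blocks $\{X_1\}$ and $\{X_2,\dots,X_p\}$. Suppose that one block, the \emph{scarce} one, is observed exactly on $I$, and the other exactly on a set $J\supset I$ with $|J|/n\to q>\tilde q$. Put
\[
\delta=1/\tilde q-1/q>0,\qquad \xi=\beta_2X_2+\dots+\beta_pX_p .
\]

Multiply out
\[
T=U\varepsilon=(X_1-P)(Y-\beta_1X_1-\xi),
\]
and let $D$ be the sum of the terms that contain a scarce predictor. By Proposition~\ref{prop:lin}, the leading terms of $v(\hat\beta_1-\beta_1)$ are
\[
\text{AC:}\quad \av{T}{J}+\big\{\av{D}{I}-\av{D}{J}\big\},\qquad\qquad
\text{CC:}\quad \av{T}{J}+\big\{\av{T}{I}-\av{T}{J}\big\}.
\]
By \eqref{overlap}, any difference $\av{G}{I}-\av{G}{J}$ is uncorrelated with $\av{T}{J}$ and has variance $(1/|I|-1/|J|)\var G$. Hence
\begin{equation}\label{key}
f=\frac{\delta}{v^2}\,(\var T-\var D).
\end{equation}
Here $\var T=\tau^2\sigma_1^2(1-\rho^2)$ by \eqref{pyth}. It remains to write down $D$.

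\subsubsection{Pattern (a): The Other Predictors Are Scarce}

The terms free of $X_2,\dots,X_p$ add up to $X_1(Y-\beta_1X_1)=X_1(\varepsilon+\xi)$. Subtracting them from $T=(X_1-P)\varepsilon$ and using \eqref{pyth}, we get
\[
D=-P\varepsilon-X_1\xi,\qquad \var D=\tau^2\sigma_1^2\rho^2+\var(X_1\xi).
\]
Inserting this in \eqref{key} proves the first half of the main result.

\begin{prop}\label{prop:a}
In pattern (a),
\begin{equation}\label{fa}
f=\frac{\delta}{v^2}\big\{\tau^2\sigma_1^2(1-2\rho^2)-\var(X_1\xi)\big\}.
\end{equation}
Thus CC is strictly better for every $\beta$ if $\rho^2>1/2$. The threshold is sharp: if $\rho^2<1/2$, AC is strictly better at $\beta_2=\dots=\beta_p=0$.
\end{prop}

For elliptical $Z$, formula \eqref{prod} turns \eqref{fa} into
\begin{equation}\label{faell}
f=\delta r_{11}^2\Big[(1+\kappa)\sigma_1^2\big\{\sigma^2(1-2\rho^2)-\var\xi\big\}-(1+2\kappa)\cov(X_1,\xi)^2\Big].
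\end{equation}
This is the function $f(\beta)$ of XCL, since $r_{11}^2\sigma_1^2(1-2\rho^2)=2r_{11}-r_{11}^2\sigma_1^2$. Their three propositions on this pattern are special cases.

\medskip\noindent\textbf{Uncorrelated predictors (XCL, Proposition 3.1).} Here $\rho=0$ and $\cov(X_1,\xi)=0$. By \eqref{faell}, AC is better if and only if $\sum_{g\ge2}\sigma_g^2\beta_g^2<\sigma^2$.

\medskip\noindent\textbf{Two predictors (XCL, Proposition 3.2).} Here $\rho^2=\sigma_{12}^2/(\sigma_1^2\sigma_2^2)$, so CC is better whenever $\sigma_1^2\sigma_2^2<2\sigma_{12}^2$.

\medskip\noindent\textbf{Exchangeable covariance (XCL, Proposition 3.3).} Let $X_2,\dots,X_p$ have common variance $\sigma_{2'}^2$, common mutual covariance $\sigma_{2'3'}$, and common covariance $\sigma_{12'}$ with $X_1$. By symmetry $P$ is a multiple of $W=X_2+\dots+X_p$, so
\begin{equation}\label{exch}
\sigma_1^2\rho^2=\frac{\cov(X_1,W)^2}{\var W}=\frac{(p-1)\sigma_{12'}^2}{\sigma_{2'}^2+(p-2)\sigma_{2'3'}}.
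\end{equation}
Thus CC is better whenever $\{\sigma_{2'}^2+(p-2)\sigma_{2'3'}\}\sigma_1^2<2(p-1)\sigma_{12'}^2$. Dividing by $p$ gives the large-$p$ form $\sigma_{2'3'}\sigma_1^2<2\sigma_{12'}^2$.

\subsubsection{Pattern (b): The Predictor of Interest Is Scarce}

The terms free of $X_1$ add up to $-P(Y-\xi)=-P(\varepsilon+\beta_1X_1)$. Subtracting them from $T$ and using \eqref{pyth}, we get
\[
D=X_1\varepsilon+\beta_1X_1P,\qquad \var D=\tau^2\sigma_1^2+\beta_1^2\var(X_1P).
\]
Insert this in \eqref{key}, and note that $\rho=0$ means $P=0$. This proves the second half.

\begin{prop}\label{prop:b}
In pattern (b),
\begin{equation}\label{fb}
f=-\frac{\delta}{v^2}\big\{\tau^2\sigma_1^2\rho^2+\beta_1^2\var(X_1P)\big\}.
\end{equation}
Thus $V_{CC}\le V_{AC}$, with equality if and only if $X_1$ is uncorrelated with each of $X_2,\dots,X_p$.
\end{prop}

These conclusions are XCL's Propositions 3.4 and 3.5; see Appendix~B on their use of the word ``independent.'' For elliptical $Z$, \eqref{prod} gives $\var(X_1P)=\sigma_1^4\rho^2\{1+\kappa+(1+2\kappa)\rho^2\}$.

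\subsection{Summary}

Table~\ref{tab:sum} collects the conclusions. They hold under \eqref{M} for every $p\ge2$ and every nonsingular covariance matrix. Appendix~A describes the region in its first row for elliptical data.

\begin{table}[ht]
\centering
\caption{The method with the smaller asymptotic variance for $\beta_1$.}\label{tab:sum}
\medskip
\begin{tabular}{cll}
\toprule
Pattern & Condition & Better method\\
\midrule
(a) & $\var(X_1\xi)<\tau^2\sigma_1^2(1-2\rho^2)$ & AC\\
(a) & $\var(X_1\xi)=\tau^2\sigma_1^2(1-2\rho^2)$ & tie\\
(a) & $\var(X_1\xi)>\tau^2\sigma_1^2(1-2\rho^2)$, automatic if $\rho^2>1/2$ & CC\\
\midrule
(b) & $\rho^2=0$ & tie\\
(b) & $\rho^2>0$ & CC\\
\bottomrule
\end{tabular}
\end{table}

\section{NUMERICAL CHECK}\label{sec:num}

We ran no new simulations. Instead we evaluate our formulas in the normal model that XCL took from \citet{kim1977}, where
\[
p=2,\qquad \sigma_1^2=\sigma_2^2=\sigma^2=1,\qquad \sigma_{12}=0.516,\qquad \beta=(0.310,0.279)^T.
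\]
Here $V_{CC}\approx1.36287/\tilde q$, while \eqref{fa} gives $f\approx0.68524\,\delta$ and \eqref{fb} gives $f\approx-0.55473\,\delta$. Table~\ref{tab:num} compares the results with their Table~5, whose variances we multiply by their sample size $n=1000$. The theoretical values agree to all digits shown.

\begin{table}[ht]
\centering
\caption{Our formulas and the values reported by XCL.}\label{tab:num}
\medskip
\begin{tabular}{cccccccc}
\toprule
&&&&&&\multicolumn{2}{c}{AC in XCL}\\
$q_1$&$q_2$&$\tilde q$&Formula&$V_{CC}$&$V_{AC}$&theory&simulation\\
\midrule
0.9&0.9&0.81&\eqref{general}&1.6826&1.6516&1.6516&1.6312\\
0.9&1&0.9&\eqref{fb}&1.5143&1.5759&1.5759&1.5543\\
0.8&1&0.8&\eqref{fb}&1.7036&1.8423&1.8423&1.8409\\
1&0.9&0.9&\eqref{fa}&1.5143&1.4382&1.4382&1.4313\\
1&0.8&0.8&\eqref{fa}&1.7036&1.5323&1.5323&1.5294\\
\bottomrule
\end{tabular}
\end{table}

\section{DISCUSSION}\label{sec:disc}

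Drawing on \citet{tarpey2014}, XCL suggested that AC can lose because it disturbs the dependence between $S_x$ and $S_{xy}$. The second sum in \eqref{split} is that disturbance, and it produces the terms $\var(X_1\xi)$ and $\beta_1^2\var(X_1P)$. The proof reveals a second cost, present even at $\beta=0$. AC averages $X_1\varepsilon$ and $P\varepsilon$ over different rows, so the cancellation in $(X_1-P)\varepsilon$ is incomplete. In pattern (a) this costs $\tau^2\var P$ against a gain of $\tau^2\var U$, which explains the threshold $\rho^2=1/2$.

The derivation of \eqref{key} used neither \eqref{M} nor the fact that one block is a single predictor. It therefore applies to any two nested blocks and to heteroscedastic errors, although $\var T$ and $\var D$ must then be evaluated anew. For patterns that are not nested, \eqref{general} is available, but we know of no equally simple rule for the sign of $f$.

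\section*{Appendix A: The Region Where AC Wins}

Let $Z$ be elliptical and consider pattern (a). Three uncorrelated linear forms of unit variance satisfy $0\le\var(L_1^2+L_2^2+L_3^2)=6+15\kappa$ by \eqref{ell}. So $\kappa\ge-2/5$, and $\lambda=(1+2\kappa)/(1+\kappa)$ is positive and increasing in $\kappa$. By \eqref{faell}, AC wins exactly when
\begin{equation}\label{region}
\var\xi+\frac{\lambda}{\sigma_1^2}\cov(X_1,\xi)^2<b,\qquad b=\sigma^2\Big(1-\frac{2\var P}{\sigma_1^2}\Big).
\end{equation}
The left side is a positive definite form in $(\beta_2,\dots,\beta_p)$. The region is thus a centered open ellipsoid if $b>0$, and is empty otherwise.

Let $b>0$. For $p=2$ the region is an interval of length
\[
C=2\sqrt{b/(\sigma_2^2+\lambda\sigma_{12}^2/\sigma_1^2)}.
\]
In the exchangeable case, the form restricted to a coordinate plane has eigenvectors $(1,1)$ and $(1,-1)$. The section by that plane therefore has semi-axes
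\[
A=\sqrt{\frac{b}{\sigma_{2'}^2+\sigma_{2'3'}+2\lambda\sigma_{12'}^2/\sigma_1^2}},\qquad
B=\sqrt{\frac{b}{\sigma_{2'}^2-\sigma_{2'3'}}}.
\]
With \eqref{exch}, these are the quantities $C$, $A$ and $B$ of XCL, who call the section a projection.

The tendencies in their summary table also follow from \eqref{region}, because $\var P$ does not involve $\sigma_1^2$. The region grows with $\sigma^2$ and $\sigma_1^2$. It shrinks when $\kappa$ increases or when the covariances of $X_1$ with the other predictors are scaled up. Its planar sections shrink with $p$, since \eqref{exch} is nondecreasing in $p$. We do not repeat their Tables 1--3, which record the one-variable calculus of $C$, $A$ and $B$.

\section*{Appendix B: Correspondence with the Original Statements}

All references are to the October 2020 arXiv version of XCL. Our variances are $n$ times theirs. Four further points matter in a line-by-line comparison.

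\begin{enumerate}
\item Their $r_{jk}$ are introduced as entries of $\Sigma^{-1}$, but their Appendix~E evaluates them as entries of $\Sigma_x^{-1}$. We use the latter.

\item In their notation, \eqref{fb} reads
\[
f=\delta\{(1+\kappa)(r_{11}-r_{11}^2\sigma_1^2)\sigma^2-c_1\beta_1^2\},\qquad c_1=r_{11}^2\var(X_1P).
\]
Their display has $n$ in place of $1+\kappa$. The sign is unaffected.

\item Their Proposition 3.5 says ``independent'' where Proposition~\ref{prop:b} says ``uncorrelated,'' and their proof establishes $\sigma_{1j}=0$ for $2\le j\le p$. If their two hypotheses, ellipticity and independence of $\varepsilon$ from the predictors, are imposed together, the words are equivalent. Indeed, write the characteristic function of $Z$ as $\phi(u^T\Sigma u)$. Independence of $X_1$ and $\varepsilon$ gives $\phi(s+t)=\phi(s)\phi(t)$ for $s,t\ge0$. By continuity $\phi$ is exponential, so $Z$ is normal.

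\item For $p=2$ and $\kappa=0$, Proposition~\ref{prop:gen} gives
\[
d_{12}=2r_{11}r_{12}(\sigma_1^2\sigma_2^2+\sigma_{12}^2)\Big(\frac{q_{12}}{q_1q_2}-\frac1{q_1}-\frac1{q_2}+\frac1{q_{12}}\Big).
\]
The expression printed in their Appendix~C omits $\sigma_{12}^2$. It would give $1.6522$ in the first row of Table~\ref{tab:num}, whereas their own tabulated value $1.6516$ agrees with ours.
\end{enumerate}

\end{document}
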